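# The Complexity of Upper Hölder Continuity of Minimal Points

Claude

*Autonomous unpublished manuscript*

A theorem of Bednarczuk gives upper Hölder continuity of the minimal point set when this set is compact and the rate of containment grows like a power. We prove a lower bound on the complexity of any exact criterion. For quadratic objectives on a cube, with the number of objectives part of the input, deciding her hypotheses is ∀∃ℝ-complete. Deciding the containment property, or upper Hölder continuity of order 1/2 when one facet of the cube moves, is ∀∃∀ℝ-complete. Four quadratic objectives suffice for $\Pi_3^p$-hardness. With an unrestricted number of objectives, the containment property is ∀∃ℝ-complete for quartics assumed convex on the cube, and ∀ℝ-complete for convex quadratics.

*Keywords:* Minimal points, rate of containment, Hölder continuity, real polynomial hierarchy

## 1. Introduction

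Hölder error bounds hold very generally for optimization problems with polynomial data, see e.g. [10], and [8] for several objectives. The set of minimal points can nevertheless jump under an arbitrarily small perturbation. Bednarczuk [3, Theorem 4.2] proved that it is upper Hölder continuous under Hölder perturbations if it is compact and the rate of containment is bounded below by a power. Variants appear in [4], and the qualitative theory is treated in [15].

We ask how far this sufficient condition can be improved. For compact semialgebraic sets, compactness of the minimal point set can be dropped, and what remains is also necessary for stability under all Lipschitz perturbations. We show that this improvement costs one alternation of quantifiers, which no efficient reformulation can save unless the real polynomial hierarchy collapses. For problems on a cube, with the numbers of variables and objectives part of the input, we obtain the following classification.

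| Objectives | Property | Complete for |
|---|---|---|
| quadratic | containment; upper Hölder continuity of order 1/2 when one facet moves | ∀∃∀ℝ |
| quadratic | hypotheses of [3, Theorem 4.2], for some exponent | ∀∃ℝ |
| quartic, assumed convex on the cube | containment | ∀∃ℝ |
| convex quadratic | containment | ∀ℝ |

The closest earlier work concerns other questions. In optimization, testing local minimality is coNP-hard [13], and polynomial bilevel programming is $\Sigma_2^p$-hard [6]. Bürgisser and Cucker [7] classified topological properties of semialgebraic sets. Jungeblut, Kleist and Miltzow [9], together with Schaefer and Štefankovič [16], showed that bounding the Hausdorff distance is ∀∃ℝ-complete. We know of no published completeness result for the stability of minimal points.

Section 2 recalls the rate of containment, and Section 3 puts real sentences into a normal form. Section 4 gives the geometric construction, in which one sheet of points hides part of another. The main result is Theorem 5.1. Section 5 also treats four objectives, and Section 6 treats convex problems.

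We order $\mathbb R^m$ by $\mathcal K=\mathbb R^m_+$, and $a<b$ means strict inequality in every coordinate. The maximum norm is $\|\cdot\|$, with open unit ball $B$ and distance $d$. The Euclidean norm is $|\cdot|$. We write $I=[0,1]$, $\mathbf 1=(1,\dots,1)$ and $t_+=\max\{t,0\}$. A point $a\in A$ belongs to $\operatorname{Min}A$ if no other $a'\in A$ satisfies $a'\le a$, and to $\operatorname{WMin}A$ if no $a'\in A$ satisfies $a'<a$. Feasible points with such values are called efficient and weakly efficient, respectively.

## 2. Containment Property

**Definition 2.1** ([3]). Put $A(\varepsilon)=\{a\in A\mid d(a,\operatorname{Min}A)\ge\varepsilon\}$. The set $A$ has the **containment property** (CP) if to each $\varepsilon>0$ there corresponds $r>0$ with $A(\varepsilon)+rB\subset\operatorname{Min}A+\mathcal K$.

Let $A$ be nonempty and compact. Each of its points lies above a minimal point, so the rates of containment of [3, Definition 3.1] are
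$$\mu(a)=\max_{a'\in A}\min_j\,(a_j-a'_j),\qquad \delta(\varepsilon)=\inf_{a\in A(\varepsilon)}\mu(a).$$
The function $\mu$, which is also the merit function of [18], is continuous. Its zero set in $A$ is $\operatorname{WMin}A$. We say that $A$ has **rate of order** $p\ge1$ if $\delta(\varepsilon)\ge c\varepsilon^p$ for some $c>0$ and all $\varepsilon>0$. Equivalently,
$$\mu(a)\ge c\,d(a,\operatorname{Min}A)^p\qquad(a\in A).\tag{1}$$

A multivalued mapping $M$ of a real parameter is **upper Hölder of order** $q$ at $0$ if $M(u)\subset M(0)+C|u|^qB$ for some $C$ and all small $u$. It is **upper Hausdorff continuous** at $0$ if, for each $\varepsilon>0$, we have $M(u)\subset M(0)+\varepsilon B$ for all small $u$.

The next proposition combines known arguments, chiefly that of [3, Theorem 4.2]. We include the proof because $\operatorname{Min}A$ need not be closed.

**Proposition 2.2.** *For a nonempty compact semialgebraic set $A$, the following are equivalent:*

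(i) *(CP) holds;*

(ii) $\operatorname{WMin}A\subset\operatorname{cl}\operatorname{Min}A$;

(iii) *$A$ has rate of some order $p$;*

(iv) *$\operatorname{Min}\Gamma(\cdot)$ is upper Hölder at $0$ whenever $\Gamma(0)=A$ and $\Gamma(u)$ is at Hausdorff distance $O(|u|)$ from $A$.*

*The order in* (iv) *can be taken to be $1/p$. Moreover,* (iii) *holds with $\operatorname{Min}A$ compact if and only if $\operatorname{WMin}A=\operatorname{Min}A$.*

**Proof.** We have $a+rB\subset\operatorname{Min}A+\mathcal K$ exactly when $r\le\mu(a)$. As $A(\varepsilon)$ is compact, (i) and (ii) are equivalent. Under (ii), the continuous semialgebraic function $d(\cdot,\operatorname{Min}A)$ vanishes at the zeros of $\mu$ in $A$. The Łojasiewicz inequality [5, Corollary 2.6.7] then gives (1).

Assume (1). Let $t$ exceed the Hausdorff distance between $\Gamma(u)$ and $A$. For $b\in\operatorname{Min}\Gamma(u)$, choose $a\in A$ with $\|a-b\|<t$. If some $a'\in A$ satisfied $a'\le a-2t\mathbf 1$, a point of $\Gamma(u)$ within $t$ of $a'$ would lie strictly below $b$. Hence $\mu(a)<2t$, and
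$$d(b,\operatorname{Min}A)<t+(2t/c)^{1/p}.$$
This proves (iv). If (ii) fails at $a$, then $\Gamma(u)=A\cup\{a-|u|\mathbf 1\}$ violates (iv). The last assertion follows from (ii), since $\operatorname{WMin}A$ is compact. □

We consider the parametric problem
$$\mathcal K\text{-}\min f(\xi)\quad\text{subject to}\quad \xi\in X_u=I^{n-1}\times[0,1+u],\tag{2}$$
with performance mapping $P(u)=\operatorname{Min}f(X_u)$. The input is a polynomial mapping $f:\mathbb R^n\to\mathbb R^m$ of fixed degree, with rational coefficients written in binary. Other rational boxes are identified with cubes by affine changes of variables.

## 3. Sentences over the Reals

The class ∀∃∀ℝ consists of the decision problems that reduce in polynomial time to the truth of a sentence $\forall x\,\exists y\,\forall z\ \varphi$. Here $x,y,z$ are real vectors, and $\varphi$ is a Boolean combination of inequalities between terms built from the variables and $0,1,+,-,\times$. Other quantifier prefixes define the other classes of the real polynomial hierarchy [16]. An arithmetic **circuit** is a program computing a polynomial from the variables and $1$ by the same operations.

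Let $\ell$ be the input length. Call a formula **moderate** if it has a bounded number of quantifier blocks, $\ell^{O(1)}$ variables and atoms, and integer polynomials whose degrees and coefficient bit lengths are at most $2^{\ell^{O(1)}}$. Polynomials computed by circuits of size $\ell^{O(1)}$ satisfy these bounds. By [2, Theorem 14.16], a moderate formula has a quantifier-free equivalent whose degrees and bit lengths are again at most $2^{\ell^{O(1)}}$. We use two consequences. In both, $N$ is a polynomial in $\ell$ determined by the bounds on the formula.

**(Q1)** The truth value of a moderate formula $\theta(R)$ in one free variable is constant for $R\ge2^{2^N}$.

**(Q2)** Let a moderate formula define the graph of a function $\phi(x,r)$, and put $D=2^N$. For each real vector $x$ such that $\phi(x,\cdot)>0$ on $[2,\infty)$, we have $\phi(x,r)\ge r^{-D}$ for all sufficiently large $r$.

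The first is Cauchy's bound on roots. For the second, fix $x$. Each point of the graph is a zero of one of finitely many nonzero polynomials in $(r,\phi)$ of degree less than $D$. Remove their factors $\phi$ and apply Cauchy's bound to $1/\phi$.

Bounded normal forms, and the use of Łojasiewicz estimates to obtain them, are due to Schaefer and Štefankovič [16]. We prove the version we need.

**Lemma 3.1.** *From a ∀∃∀ sentence $\Phi$ one can compute in polynomial time a circuit for a polynomial $Q(x,y,z)$ such that, with all variables ranging over $I$,*
$$\Phi\ \Rightarrow\ \forall x\,\exists y\,\forall z\ \ Q<0,\qquad \neg\Phi\ \Rightarrow\ \exists x\,\forall y\,\exists z\ \ Q>0.\tag{3}$$
*If $\Phi$ is a ∀∃ sentence, $Q$ can be taken independent of $z$.*

**Proof.** A quantifier-free formula can be expressed by saying that a nonnegative polynomial has a zero in some additional variables. Indeed, first remove negations. Replace the atoms $t\ge0$ and $t>0$ by $(t-s^2)^2$ and $(ts^2-1)^2$, with a fresh $s$ each time. Then replace conjunctions by sums and disjunctions by products. Applying this to $\neg\varphi$, we may assume that $\Phi$ is
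$$\forall x\,\exists y\,\forall z\quad F(x,y,z)>0,$$
where $F\ge0$ is given by a circuit.

Write $[z]=2+|z|^2$. Applying (Q2) to $\min\{F\mid [z]\le r\}$ gives $D$ such that $\inf_zF[z]^D>0$ whenever $F(x,y,\cdot)$ has no zero. With a new variable $y_0$ and $\bar y=(y_0,y)$, put
$$H=1-y_0^2F[z]^D,\qquad \psi(x,\bar y)=\sup_z\frac{H_+}{[z]}.$$
Since $H\le1$, the suprema over increasing balls converge uniformly. Thus $\psi$ is continuous.

If $\Phi$ is true, each $x$ admits $\bar y$ with $H\le0$ for all $z$. If $\Phi$ is false, then $\psi(x,\cdot)>0$ for some $x$. Apply (Q2) to $\min\{\psi\mid[\bar y]\le r\}$ to obtain $D'$ such that $\inf_{\bar y}\psi[\bar y]^{D'}>0$ for every such $x$. With a new variable $x_0$ and $\bar x=(x_0,x)$, put
$$Q_0=x_0^2[\bar y]^{D'}H-[z].$$
Choosing $x_0$ large in the false case, we obtain
$$\Phi\Rightarrow\forall\bar x\,\exists\bar y\,\forall z\ \ Q_0\le-2,\qquad \neg\Phi\Rightarrow\exists\bar x\,\forall\bar y\,\exists z\ \ Q_0\ge1.$$
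The bound $Q_0\le x_0^2[\bar y]^{D'}-[z]$ shows that $\max_zQ_0$ is continuous.

We now apply (Q1) three times. First, it gives $R_1$ such that, in the false case, a witness $\bar x$ exists with $\|\bar x\|\le R_1$. In the true case, compactness shows that finitely many $\bar y$ suffice to achieve $\max_zQ_0\le-1$ for all $\|\bar x\|\le R_1$. So (Q1) gives $R_2$ such that $\|\bar y\|\le R_2$ suffices. Finally, for $\bar x,\bar y$ in these boxes, $Q_0\ge1$ forces $z$ into a bounded set, and (Q1) gives a bound $R_3$.

The radii and the powers are computed by repeated squaring. Rescaling the three boxes to cubes gives $Q$.

A ∀∃ sentence can be written as $\forall x\,\exists y\ F=0$ with $F\ge0$. In this case use $\psi=F$ and $Q_0=x_0^2[y]^{D'}F-2$, and choose $R_1,R_2$ as above. □

**Lemma 3.2.** *From a circuit for $Q(\zeta)$, with $\zeta$ in a unit cube, one can compute in polynomial time quadratic polynomials $g_j(\zeta,w_1,\dots,w_{j-1})$, $1\le j\le N$, with the following properties. For $\|e\|\le3/4$, the solution $w(\zeta,e)$ of the triangular system $w=g(\zeta,w)+e$ lies in $[-1,1]^N$ and satisfies*
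$$\|w(\zeta,e)-w(\zeta',e')\|\le\|\zeta-\zeta'\|+2\|e-e'\|.\tag{4}$$
*Moreover, $w_N(\zeta,0)=\alpha Q(\zeta)$ for a constant $\alpha>0$.*

**Proof.** Store each intermediate result as a fraction whose denominator is a positive constant, starting with $\zeta_i/1$ and $1/1$. For the sum or difference of $a/a'$ and $b/b'$, introduce variables equal to $(ab'\pm ba')/8$ and $a'b'/8$. For their product use $ab/8$ and $a'b'/8$. List the numerator of the output last.

The absolute values of the coefficients of each $g_j$ sum to at most $1/4$. For arguments in $[-1,1]$, it is therefore bounded by $1/4$ and is $1/2$-Lipschitz. The first fact gives $w\in[-1,1]^N$ by induction. The second gives
$$\|w-w'\|\le\tfrac12\max\{\|\zeta-\zeta'\|,\|w-w'\|\}+\|e-e'\|,$$
which implies (4). □

## 4. Rate of Containment of Two Sheets

Consider the convex cone
$$\mathcal C=\{c\in\mathbb R^m\mid c_i\le3c_j\ \text{for all }i,j\}.$$
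It contains $\mathbf 1$, and its elements satisfy $\min_jc_j\ge\|c\|/3$.

**Definition 4.1.** A mapping $f:I^n\to\mathbb R^m$ **represents** a set $S$ if $S\subset f(I^n)\subset S+\mathcal C$.

The following lemma is an exact penalty argument of the usual kind.

**Lemma 4.2.** (i) *Let $F:I^n\to\mathbb R^m$ be $\Lambda$-Lipschitz, with $\Lambda>0$. Let $\Pi$ vanish on a nonempty closed set $E\subset I^n$ and satisfy $\Pi\ge d(\cdot,E)$. Then $F+2\Lambda\Pi\mathbf 1$ represents $F(E)$.*

(ii) *From quadratic mappings $f^0,f^1$ representing two sets, one can compute in polynomial time a quadratic mapping representing their union.*

**Proof.** (i) Choose $\xi'\in E$ with $\|\xi-\xi'\|\le\Pi(\xi)$. Every coordinate of $F(\xi)+2\Lambda\Pi(\xi)\mathbf 1-F(\xi')$ lies between $\Lambda\Pi(\xi)$ and $3\Lambda\Pi(\xi)$.

(ii) In the variables $(\xi^0,\xi^1,\sigma)$, take
$$F=f^0(\xi^0)+f^1(\xi^1)-\sigma f^1(0)-(1-\sigma)f^0(0),$$
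$$\Pi=2\Big(\sigma(1-\sigma)+\sigma\sum_j\xi^1_j+(1-\sigma)\sum_j\xi^0_j\Big),\tag{5}$$
and $E=\{\sigma=1,\ \xi^1=0\}\cup\{\sigma=0,\ \xi^0=0\}$. For $\sigma\ge1/2$ we have $\Pi\ge1-\sigma+\sum_j\xi^1_j\ge d(\cdot,E)$, and the other case is symmetric. The set $F(E)$ is the union of the two images. Apply (i), with $\Lambda$ computed from the coefficients of $F$. □

Let $Z\subset W\subset\mathbb R^k$ be nonempty compact sets, and let $G:W\to[-1,1]$ be $1/2$-Lipschitz. Put $Z^-=\{v\in Z\mid G(v)<0\}$ and
$$J(v,h)=\Big(kv_1+h,\ \dots,\ kv_k+h,\ -k\sum_jv_j+h,\ h\Big)\in\mathbb R^{k+2}.$$
The two **sheets** are $S=s(Z)$ and $T=\tau(W)$, where
$$s(v)=J(v,0)+(0,\dots,0,2),\qquad \tau(v)=J(v,-G(v)).$$
The last coordinate keeps the sheets apart. The sign of $G$ decides which points of $S$ are dominated by $T$.

**Proposition 4.3.** *Let $f^0$ and $f^1$ be quadratic mappings representing $S$ and $T$. Let $f$ be given by Lemma 4.2(ii), with $\sigma$ as its last variable, and put $A=f(I^n)$.*

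(i) *$\operatorname{WMin}A=\operatorname{Min}A$ if and only if $G$ has no zero in $Z$.*

(ii) *If $p\ge1$ and $d(v,Z^-)^p\le C\,G(v)_+$ on $Z$, then $A$ has rate of order $p$.*

(iii) *If $G(v^*)=0$ for some $v^*\in Z\setminus\operatorname{cl}Z^-$, then (CP) fails and $P$ is not upper Hausdorff continuous at $0$.*

**Proof.** The first $k+1$ coordinates of $J(v,0)$ sum to zero, and one of them has absolute value at least $k\|v\|$. Their minimum is thus at most $-\|v\|$. Hence
$$\min_{j\le k+1}\big(J(v,h)-J(v',h')\big)_j\le h-h'-\|v-v'\|.\tag{6}$$
It follows that distinct points of the same sheet are incomparable. No point of $S$ lies below a point of $T$, because of the last coordinate.

If $\tau(v')\le s(v)$, then (6) gives
$$\|v-v'\|\le G(v')\le G(v)+\tfrac12\|v-v'\|,$$
so $G(v)\ge0$. Likewise, $\tau(v')<s(v)$ implies $G(v)>0$. In the other direction,
$$s(v)-\tau(v)=G(v)\mathbf 1+(0,\dots,0,2).\tag{7}$$
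Every point of $A\setminus(S\cup T)$ lies strictly above a point of $S\cup T$. Therefore
$$\operatorname{Min}A=T\cup s(Z^-),\qquad \operatorname{WMin}A=T\cup s(\{v\in Z\mid G(v)\le0\}).\tag{8}$$
This proves (i).

(ii) By (7), $\mu(s(v))\ge G(v)_+$. Together with (8), this gives (1) on $S\cup T$. Any $a\in A$ is $a'+c$ with $a'\in S\cup T$ and $c\in\mathcal C$, and then
$$\mu(a)\ge\mu(a')+\|c\|/3,\qquad d(a,\operatorname{Min}A)\le d(a',\operatorname{Min}A)+\|c\|.$$
As $A$ is bounded, (1) holds on $A$ with a smaller constant.

(iii) By (8), $a^*=s(v^*)$ is weakly minimal and lies outside $\operatorname{cl}\operatorname{Min}A$. So (CP) fails. Write $a^*=f^0(\xi^0)$. At the point $(\xi^0,0,1+u)$, with $u>0$, formulas (5) give $F\le a^*+\Lambda u\mathbf 1$ and $\Pi\le-2u$. Hence $f<a^*$ there, and some $b_u\in P(u)$ satisfies $b_u<a^*$.

Since $a^*\in\operatorname{WMin}A$, every preimage of $b_u$ in $X_u$ has $\sigma>1$. A cluster point $b$ of $b_u$ as $u\downarrow0$ therefore has a preimage $(\hat\xi^0,\hat\xi^1,1)$. Comparing it with $(\hat\xi^0,0,1)$ as in Lemma 4.2(i) gives $b\in S+\mathcal C$. Since $b\le a^*$ and distinct points of $S$ are incomparable, $b=a^*$. Thus $b_u\to a^*\notin\operatorname{cl}P(0)$. □

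## 5. Upper Hölder Continuity of Minimal Points

**Theorem 5.1.** *Fix rational numbers $p\ge2$ and $0<q\le1/2$. For problem (2) with quadratic $f$, and with $m,n$ part of the input, each of the following properties is ∀∃∀ℝ-complete:*

(a) *$f(I^n)$ has (CP);*

(b) *$f(I^n)$ has rate of order $p$;*

(c) *$P$ is upper Hausdorff continuous at $0$;*

(d) *$P$ is upper Hölder of order $q$ at $0$.*

**Proof.** *Membership.* Let $\mathcal N(\xi,r)$ say that some efficient $\xi'\in I^n$ satisfies $\|f(\xi)-f(\xi')\|<r$. Efficiency is a universal condition, so $\mathcal N$ is an ∃∀ formula. By Proposition 2.2, property (a) is the ∀∃∀ sentence
$$\forall\xi\in I^n\ \forall r>0\quad \mathcal N(\xi,r)\ \vee\ \exists\xi'\in I^n:\ f(\xi')<f(\xi).$$
For (b), replace the last inequality by $R(f(\xi)-f(\xi'))\ge r^p\mathbf 1$. Property (b) says that the resulting sentence holds for all large $R$. By (Q1) it suffices to test $R=2^{2^N}$. This number is specified in the first universal block by the premises $c_0=2$, $c_{i+1}=c_i^2$. Fixed rational powers are removed by raising both sides to an integer power.

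For (c) and (d), consider the sentence
$$\forall u,\ 0<|u|<1/R',\ \ \forall\xi\in X_u:\quad \mathcal N(\xi,r)\ \vee\ \xi\text{ is not efficient in }X_u.$$
Property (d) says that it holds with $r=R'|u|^q$ for all large $R'$, so (Q1) applies again. Property (c) says that, for all large $R$, it holds with $r=1/R$ for some $R'>0$. Here we use (Q1) first to fix $R$ and then to fix $R'$.

*Hardness.* Given $\Phi$, take $Q$ from Lemma 3.1. Apply Lemma 3.2 with $\zeta=(x,y,z)$, and let $N$ now be the number of variables $w_j$. Put $V(x,y)=\alpha\max_zQ(x,y,z)$.

We encode $x$ as a weakly minimal point and $y$ as a direction from which minimal points may approach it. Let
$$W=\{v=(x,ty,t,e)\},\qquad Z=W\cap\{e=0\},$$
where $x,y$ range over their unit cubes, $t\in I$ and $e\in[-2,2]^N$. The set $W$ is convex. With $\pi(t)=t^2$, define
$$G_1(v)=\pi(t)+t\max_zw_N(x,y,z,e)\quad(\|e\|\le3/4),\qquad G_2(v)=16|e|^2-2.$$
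The function $G_1$ is well defined at $t=0$ and takes values in $[-1,2]$. Since
$$t\|y-y'\|\le\|ty-t'y'\|+|t-t'|\le2\|v-v'\|,$$
estimate (4) shows that $G_1$ is $7$-Lipschitz. The function $G_2$ is $64N$-Lipschitz on $W$, and $G_2\ge2$ when $\|e\|\ge1/2$.

Put $\kappa=1/(128N)$ and
$$G=\begin{cases}\kappa\max\{G_1,G_2\}&\text{if }\|e\|\le3/4,\\ \kappa G_2&\text{if }\|e\|\ge1/2.\end{cases}$$
The definitions agree on the overlap. Thus $|G|\le1$, and $G$ is $1/2$-Lipschitz on the convex set $W$.

The sheet $S$ is the image of a cube under a quadratic mapping of $(x,y,t)$. To represent $T$, let $T_1$ and $T_2$ be the images of the quadratic mappings
$$(x,y,z,t,w)\mapsto J\big((x,ty,t,w-g(\zeta,w)),\,-\kappa(\pi(t)+tw_N)\big),\qquad w\in[-1,1]^N,$$
$$(x,y,t,e)\mapsto J\big(v,-\kappa G_2(v)\big).$$
In the first mapping, $e=w-g(\zeta,w)$ lies in $[-2,2]^N$. The number $\pi(t)+tw_N$ is at most $G_1(v)$ if $\|e\|\le3/4$, and at most $2\le G_2(v)$ otherwise. By Lemma 3.2, the value $G_1(v)$ is attained whenever $\|e\|\le3/4$. Consequently,
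$$T\subset T_1\cup T_2\subset T+\mathbb R_+\mathbf 1.$$
Lemma 4.2(ii) gives a quadratic mapping representing $T$, so Proposition 4.3 applies. On $Z$ we have
$$G(v)=\kappa\big(\pi(t)+tV(x,y)\big).\tag{9}$$
Hence $Z^-$ is given by $0<t<-V(x,y)$.

Suppose $\Phi$ is true. By (3), each $x$ admits $y$ with $V(x,y)<0$. Letting $t\downarrow0$ shows that $(x,0,0,0)\in\operatorname{cl}Z^-$, so $d(v,Z^-)\le t$ on $Z$. We also have $d(v,Z^-)\le(t+V)_+$. For $V\ge0$ this follows from the first bound. For $V<0$, replace $t$ by $\min\{t,-V\}$. Multiplying the two bounds gives
$$\kappa\,d(v,Z^-)^2\le G(v)_+.$$
Thus $f(I^n)$ has rate of order $2$, and (a)–(d) hold by Proposition 2.2.

Suppose $\Phi$ is false. By (3), some $x^*$ satisfies $V(x^*,y)>0$ for all $y$. By compactness the same holds for all $x$ near $x^*$. Hence $(x^*,0,0,0)$ is a zero of $G$ outside $\operatorname{cl}Z^-$. By Proposition 4.3(iii), all of (a)–(d) fail. □

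The hypotheses that [3, Theorem 4.2] imposes on the unperturbed set lie one level lower.

**Theorem 5.2.** *For quadratic $f$, with $m,n$ part of the input, it is ∀∃ℝ-complete to decide whether $f(I^n)$ has both a compact minimal point set and a rate of some order.*

**Proof.** By Proposition 2.2, the property says that every dominated value is strictly dominated. This is a ∀∃ sentence.

For hardness, take $Q$ from the last part of Lemma 3.1 and rename its second block $z$. Repeat the preceding construction with $-Q(x,z)$, no block $y$, and $\pi(t)=1-t$. All bounds on $G_1$ remain valid, and (9) becomes $G=\kappa(1-t+tV(x))$. If the sentence is true, then $V>0$, so $G>0$ on $Z$. If it is false, then $V(x^*)<0$ for some $x^*$, so $G$ has a zero in $Z$. Apply Proposition 4.3(i). □

**Corollary 5.3.** *Suppose a polynomial-time algorithm assigns to each quadratic problem (2) an ∃∀∃ sentence, possibly with empty blocks. Suppose the sentence is true whenever $f(I^n)$ has rate of order $2$, and false whenever $P$ is not upper Hausdorff continuous at $0$. Then ∀∃∀ℝ = ∃∀∃ℝ.*

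**Proof.** Composing the algorithm with the reduction in Theorem 5.1 gives one inclusion. Taking complements gives the other. □

These reductions use many objectives. For the classical polynomial hierarchy, four are enough.

**Theorem 5.4.** *For problem (2) with four quadratic objectives, it is $\Pi_3^p$-hard to distinguish instances with rate of order $1$ from those in which $P$ is not upper Hausdorff continuous at $0$. In particular, deciding (CP), or upper Lipschitz continuity of $P$ at $0$, is $\Pi_3^p$-hard.*

**Proof.** It is $\Pi_3^p$-complete to decide whether, for all Boolean $x$, there is $y\in\{0,1\}^l$ such that a given NAND circuit outputs $0$ for all Boolean $z$ [17]. Let $b$ list the inputs and gate values, and let $b_*$ be the output.

For a gate with inputs $b_i,b_j$ and value $b_k$, take Rosenberg's penalty [14],
$$b_ib_j+(3-2b_i-2b_j)(1-b_k).$$
On Boolean vectors it is $0$ if the gate is correct and at least $1$ otherwise. Let $\Pi_0$ be the sum of these penalties and $\Lambda_0$ a Lipschitz constant for it on the cube. Put
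$$\Pi=\Pi_0+2(\Lambda_0+1)\sum_ib_i(1-b_i).$$
This vanishes on the set $E$ of correct Boolean evaluations. If $\bar b$ is a vertex nearest to $b$, then $\Pi(b)\ge\Pi_0(\bar b)+\|b-\bar b\|\ge d(b,E)$.

Let $\nu(x)=\sum_i2^{i-1}x_i$, and let $Z=W\subset\mathbb R^2$ consist of the points
$$v=\big(3\nu(x)+2^{-l}t\,\nu(y),\ t\big),\qquad x,y\text{ Boolean},\ t\in I.$$
Put $V(x,y)=\max_z(2b_*-1)$ and $G(v)=\kappa tV(x,y)$, with $\kappa=2^{-l-3}$.

We check that $G$ is well defined and $1/2$-Lipschitz. This is clear for two points with the same $(x,y)$. If $x\ne x'$, then $\|v-v'\|\ge2$. If $x=x'$ and $y\ne y'$, then $t,t'\le2^{l+1}\|v-v'\|$. In the last two cases use $|G(v)-G(v')|\le\kappa(t+t')$.

Apply Lemma 4.2(i), with the set $E\times I$, to the quadratic mappings $(b,t)\mapsto s(v)$ and $(b,t)\mapsto J(v,-\kappa t(2b_*-1))$. The resulting mappings represent $S$ and $T$ in $\mathbb R^4$.

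If the sentence is true, every point $(3\nu(x),0)$ lies in $\operatorname{cl}Z^-$, so $\kappa\,d(v,Z^-)\le G(v)_+$. If it fails at $x^*$, then $(3\nu(x^*),0)$ is a zero of $G$ outside $\operatorname{cl}Z^-$. Proposition 4.3 completes the proof. □

**Remark 5.5.** The membership proof in Theorem 5.1 covers all fixed rational $p\ge1$ and $q>0$. For $1\le p<2$ and $1/2<q\le1$, properties (b) and (d) are therefore $\Pi_3^p$-hard and belong to ∀∃∀ℝ. We do not determine their exact complexity.

## 6. Convex Vector Optimization Problems

Let the objectives be convex on $I^n$. A point $\xi$ is weakly efficient exactly when it minimizes $\langle\lambda,f\rangle$ for some nonzero $\lambda\ge0$. For given $\lambda$, minimization is the quantifier-free condition
$$\xi_j>0\Rightarrow\partial_j\langle\lambda,f\rangle(\xi)\le0,\qquad \xi_j<1\Rightarrow\partial_j\langle\lambda,f\rangle(\xi)\ge0\qquad(1\le j\le n).\tag{10}$$
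In both theorems below, $m$ and $n$ are part of the input. In the first, convexity is a promise on the input and is not tested.

**Theorem 6.1.** *For objectives of degree at most four that are convex on $I^n$, deciding (CP) for $f(I^n)$ is ∀∃ℝ-complete.*

**Proof.** *Membership.* By the Arrow–Barankin–Blackwell theorem [1], minimizers of strictly positive linear functionals are dense among the minimal points of a compact convex set. The sets $f(I^n)$ and $\operatorname{conv}f(I^n)$ have the same minimal points. So in $\mathcal N(\xi,r)$ we may replace efficiency of $\xi'$ by (10) for some $\lambda>0$. The sentence expressing (CP) becomes a ∀∃ sentence.

*Hardness.* By Lemmas 3.1 and 3.2, a ∀∃ sentence $\Phi$ is equivalent to
$$\forall x\in I^k\ \exists y\in[-1,1]^l:\quad h_i(x,y)\le0\quad(1\le i\le r),$$
with quadratic $h_i$. Here $y$ includes the circuit variables. Adding a copy of $x$ to $y$, we may assume that $x$ occurs only in inequalities $\pm(y_j-x_j)\le0$. Include also the inequalities $y_j^2\le1$.

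For $z=(z_0,\dots,z_l)$, let
$$H_i(x,z)=z_0^2\,h_i(x,z_1/z_0,\dots,z_l/z_0).$$
These are quadratic forms in $z$ with coefficients affine in $x$, and
$$\Phi\iff\forall x\in I^k\ \exists z\ne0:\quad H_i(x,z)\le0\quad(1\le i\le r).\tag{11}$$
Rescale them so that the absolute values of all their coefficients sum to at most $1/12$.

Let $v=(x,s)\in I^k\times[-1,0]^r$ and $z\in[-1,1]^{l+1}$. With $\rho^2=4k+r$, put
$$\phi(v,z)=|z|^2\big(8\rho^2+1+|x-2\cdot\mathbf 1|^2+|s|^2\big)+\sum_is_iH_i(x,z).$$
The objectives are $\phi+z_j$, $\phi-z_j$ and $\phi+v_j$, for all coordinates $j$. They determine $(v,z)$, so $f$ is a homeomorphism of the box onto its image.

The second derivative of the first term of $\phi$ in the direction $(\dot v,\dot z)$ is at least
$$(16\rho^2+2)|\dot z|^2-8\rho|\dot z||z||\dot v|+2|z|^2|\dot v|^2\ \ge\ |\dot z|^2+|z|^2|\dot v|^2.$$
A monomial of the second term, with coefficient $c$, contributes at most $6|c|(|\dot z|^2+|z|^2|\dot v|^2)$ in absolute value. So every objective is convex on the box, and strictly convex on each segment not contained in $\{z=0\}$. By taking midpoints, we see that weakly efficient points with $z\ne0$ are efficient.

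All points $(v,0)$ are weakly efficient, since they minimize $\phi\ge0$, which is the average of two objectives. Hence (CP) holds exactly when each $(v,0)$ is a limit of efficient points. We have
$$\partial_{x_j}\phi\le-|z|^2,\qquad \partial_{s_i}\phi=2s_i|z|^2+H_i(x,z).\tag{12}$$

Suppose $\Phi$ is true, and fix $v$. By (11) and homogeneity, there are arbitrarily small $z\ne0$ with $\nabla_v\phi(v,z)\le0$ and $\|\nabla\phi(v,z)\|_1<1$. Suppose a displacement $(\Delta v,\Delta z)$ strictly improved all objectives. Then $\phi$ would decrease by some $e>0$, with $|\Delta z_j|<e$ and $\Delta v_j<e$ for all $j$. Convexity would give
$$-e\ge\langle\nabla\phi,(\Delta v,\Delta z)\rangle\ge-\|\nabla\phi\|_1\,e>-e,$$
which is impossible. Thus $(v,z)$ is efficient, and (CP) holds.

Suppose (11) fails at $x^*$. By compactness, $\max_iH_i(x^*,z)\ge c|z|^2$ for some $c>0$. For $v$ near $(x^*,0)$ and any $z\ne0$, (12) shows that some $\partial_{s_i}\phi$ is positive. Decreasing $s_i$ then improves all objectives. For $z=0$, decreasing $s_1$ improves one objective and leaves the others unchanged. No point near $((x^*,0),0)$ is efficient, so (CP) fails. □

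**Theorem 6.2.** *For convex quadratic objectives, deciding (CP) for $f(I^n)$ is ∀ℝ-complete.*

**Proof.** *Membership.* We first check that the efficient set is closed. Let $f(\xi')\le f(\xi)$ with $f(\xi')\ne f(\xi)$, and put $h=(\xi'-\xi)/2$. For each $j$, either $f_j(\xi+h)<f_j(\xi)$ or $f_j$ is constant on $[\xi,\xi']$. The first case occurs at least once. In the second, $f_j(\cdot+h)=f_j$ everywhere, because $f_j$ is a convex quadratic. Adding $h$ also keeps all points of the cube near $\xi$ in the cube. So none of these points is efficient.

By Proposition 2.2, (CP) therefore fails exactly when some weakly efficient point is dominated. By (10), this is an existential sentence.

*Hardness.* Solvability of a system of strict homogeneous quadratic inequalities is ∃ℝ-hard. Indeed, it includes the problem of finding points in the plane with prescribed nonzero orientations of all triples, which is ∃ℝ-complete by Mnëv's theorem [12], see [11].

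Replace each monomial $ct_jt_k$ by a new variable $t'$, and add the inequality $ct_jt_k<t'$ in the form
$$-t'-2ct_k<(2+t_j)(-ct_k).$$
Let $t$ now denote all the variables. The new system reads
$$\alpha_i(t)<\beta_i(t)\gamma_i(t)\qquad(1\le i\le l),\tag{13}$$
with affine $\alpha_i,\beta_i,\gamma_i$, and with $\beta_i\ge1$ on $\{\|t\|_1\le1\}$. Linear inequalities have $\beta_i=1$ and $\gamma_i=0$. If (13) is solvable, scaling gives solutions arbitrarily near $0$.

For $\zeta=(t,r)$ and $\|\lambda\|_1\le1$, put
$$g_\lambda(\zeta)=|t|^2-2\langle\lambda,t\rangle+\sum_i\big(\beta_i(\lambda)r_i^2-2\alpha_i(\lambda)r_i\big).$$
This is affine in $\lambda$ and strictly convex in $\zeta$. Its minimizer is $t=\lambda$, $r_i=\alpha_i(\lambda)/\beta_i(\lambda)$. Let $\Sigma$ be the set of these minimizers, and let $\zeta$ range over a box containing $\Sigma$. As the first objectives, take $g_\lambda$ for the vertices $\lambda$ of the unit $\ell_1$-ball. Their weakly efficient set is $\Sigma$.

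Put $L_0=1$ and $L_i(\zeta)=\gamma_i(t)-r_i$. Then (13) is solvable exactly when all $L_i$ are positive at some point of $\Sigma$. Add a variable $\sigma\in I$ and the strictly convex objectives
$$h_i=|\zeta|^2+(\sigma-L_i(\zeta))^2\qquad(0\le i\le l).$$

If $\zeta\in\Sigma$ and all $L_i(\zeta)>0$, then $(\zeta,0)$ is weakly efficient. It is dominated by $(\zeta,\sigma)$ for small $\sigma>0$, so (CP) fails.

Conversely, let a weakly efficient point $(\zeta,\sigma)$ be dominated by $(\zeta',\sigma')$. Then $\zeta'=\zeta$, since otherwise the midpoint would strictly improve every objective. The objective $h_0$ forces $\sigma'>\sigma$, and the other $h_i$ give $L_i(\zeta)\ge(\sigma+\sigma')/2>0$. At the midpoint all $h_i$ are strictly improved. If $\zeta\notin\Sigma$, a further small change of $\zeta$ would strictly improve all $g_\lambda$ as well, contrary to weak efficiency. Hence $\zeta\in\Sigma$, and (13) is solvable. □
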